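# Target Defense against Patient Intruders that Synchronize on the Defender's Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** One defender guards a circular target against slower intruders that arrive periodically at random angles and carry short-range sensors. Pourghorban and Maity bounded the capture fraction from below when intruders must approach radially at full speed until they see the defender. We ask how much can be guaranteed when intruders may instead take up to $W$ periods to reach the target, and may linger outside the region where capture is possible. The intruders run identical programs and have no communication, common clock, common compass or shared randomness.

With exact sensing and point capture, we show that they can still form salvos by watching the defender, for every period and every positive sensing range. This holds every defender to a capture fraction of $O((\log^*W)^3/\sqrt W)$. If successive captures are a fixed positive time apart, as in the strategies of Pourghorban and Maity, the bound becomes $O((\log^*W)^3/W)$.

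Conversely, suppose that the intruders do not retreat and that the defender has time to intercept from the target center. Then it can guarantee $\Omega(1/W)$, so the second bound is tight up to the iterated-logarithm factor. If such intruders have no sensors, it can guarantee a fraction that is independent of $W$ and tends to $1-1/e$ as the period grows. No larger constant holds for all parameters.

**Index Terms:** Target defense, partial information games, anonymous agents, symmetry breaking.

## I. Introduction

Target defense games ask how many intruders can be stopped before they reach a protected region; see [1] for a survey. Bajaj and Bopardikar [2] bounded the capture fraction for a random stream of radially moving intruders without sensors. Intruders with a limited sensing range were studied in [3] for a single engagement and in [4] for sequential arrivals.

Our starting point is the periodic arrival game of Pourghorban and Maity [5]. They give a positive lower bound on the capture fraction, and their simulated defender captures every intruder once the period is long. Their intruders are restricted in two ways: they do not communicate or coordinate, and they approach radially at full speed until they see the defender. Related work treats intruders that know the previous entry point [6], conical environments [7] and Dubins dynamics [8]. In those three games only one intruder is present at a time.

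We keep the first restriction of [5] and remove the second. Intruders with a common clock could then agree on attack times and overwhelm the defender. One might hope that forbidding coordination prevents this. For intruders without sensors we show that it largely does. With any positive sensing range it does not, because the defender's own motion can serve as the clock.

The difficulty is that the defender knows the intruders' program and controls the signal they observe. It could trigger a simple rule, such as attacking on first sight, in one intruder at a time. Moreover, different intruders see different parts of its trajectory. Our intruders wobble randomly, so that almost every capture requires a motion that the defender has not recently made nearby. From these novel motions they select a sparse set of *alarms*, on which all nearby observers agree.

Attackers who time an attack by watching a patroller appear in [9], [10], where there is no agreement problem among attackers. Extracting sparse markers from a non-repeating signal goes back to Krieger [11]. Our selection rule uses the ruling-set method of [12] and color reduction in the style of [13], [14], interleaved as in algorithms for graphs of bounded growth [15]. We adapt these tools so that every decision depends only on the past.

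Our contributions are the following, where $W$ is the number of periods an intruder may use.

(i) For any positive sensing range, we construct an intruder program that holds every defender to $O((\log^*W)^3/\sqrt W)$. When successive captures are a fixed positive time apart, the bound is $O((\log^*W)^3/W)$ (Theorem 1).

(ii) Against intruders that do not retreat, and under a parametric condition taken from [5], we give a defender strategy that achieves $\Omega(1/W)$ (Theorem 2).

(iii) If those intruders have no sensors, the same strategy achieves nearly $1-1/e$ for long periods, whatever $W$ is (Theorem 2). This constant cannot be improved uniformly over the parameters (Theorem 3).

These results do not contradict [5]. They measure how far its guarantee can be extended beyond the prescribed approach.

Section II describes the game. Section III constructs the alarms, and Section IV gives the intruder program. Section V proves the upper bounds, Section VI treats the defender's guarantees, and Section VII concludes.

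*Notation:* We write $\hat{\mathbf u}(\theta)=[\cos\theta,\sin\theta]^\intercal$ and $x_+=\max(x,0)$. The floor of a vector is taken coordinatewise. The iterated logarithm $\log^*W$ is the number of applications of $\log_2$ needed to bring $W$ to at most 1. Implied constants may depend on all fixed parameters, but not on $W$ or on the defender's strategy.

## II. Preliminaries

### A. Problem Formulation

The target is the closed disc of radius $r_T$ about the origin. Put $R=r_T+\rho_T$. The *Target Sensing Region* (TSR) is the open annulus $r_T<\|\mathbf x\|<R$. Intruder $i=0,1,\dots$ appears at time $iT$ at $R\hat{\mathbf u}(\theta_i)$, where the angles $\theta_i$ are independent and uniform.

The defender, with position $\mathbf x_D$, starts at the origin and has speed at most 1. An intruder, with position $\mathbf x_A$, has speed at most $\nu\in(0,1)$. It sees the exact position of the defender whenever their distance is at most $\rho_A$. Intruders do not sense each other.

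An intruder is removed when it reaches the target or is captured. The defender may capture an intruder when their positions coincide inside the TSR. Successive captures must be at least $h\ge0$ apart, so $h=0$ imposes no restriction. The strategies of [5] pursue one intruder at a time, each from distance $\rho_A$, and therefore satisfy this condition with $h=\rho_A/(1+\nu)$.

The defender may use any randomized nonanticipative strategy, and it knows the intruders' program. In our upper bounds it may even see intruders outside the TSR.

**Definition 1 (Program).** A *program* consists of a step length and a measurable rule. Whenever the intruder's age is a multiple of the step length, the rule chooses its path for the next step. The inputs are its age, a private random seed, its past positions and its past sightings. Positions are expressed in the frame centered at the target and rotated by the intruder's own entry angle. All intruders run the same program with independent seeds. △

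**Definition 2.** A program has *patience* $W\in\mathbb N$ if, whatever the intruder sees, it reaches the target by age $WT$ unless captured. A program is *blind* if it ignores all sightings. It is *committed* if, once inside the TSR, the intruder never returns to radius $R$ and does not move outward before its first sighting. △

Commitment is the precise meaning of "do not retreat" above. It permits evasion inside the TSR, as in [5].

Let $N(t)$ be the number of captures by time $t$. We define

$$
J=\liminf_{t\to\infty}\frac{\mathbb E[N(t)]}{\lfloor t/T\rfloor},
\qquad
V(W)=\inf_{\text{program}}\ \sup_{\text{defender}}J,
$$

where the infimum is over committed programs of patience $W$. Our upper bounds also hold with $\limsup$ in place of $\liminf$.

For $\theta$ uniform and any point $\mathbf x$, we will use

$$
\mathbb P\big(\|r\hat{\mathbf u}(\theta)-\mathbf x\|\le\varepsilon\big)\le\varepsilon/r. \tag{1}
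$$

Indeed, the arc in question lies on the boundary of a convex subset of a disc of radius $\varepsilon$, so its length is at most $2\pi\varepsilon$.

### B. Parametric Assumption

The defender's guarantees require

$$
\nu r_T<\rho_T, \tag{2}
$$

which is the strict form of one of the two conditions in [5]. Under (2) we fix a radius $r_1$ with $(1+\nu)r_T<r_1<R$. Sections III–V do not use this assumption.

### C. Radial Pursuit

We use the classical radius strategy from the lion-and-man problem [16].

**Lemma 1.** Suppose that the defender is at the origin when an intruder is at radius $r_1$. The defender can move so that, until they meet, its radius grows at rate at least $\sqrt{1-\nu^2}$ and the intruder's radius stays in $[r_1/(1+\nu),\,r_1/(1-\nu)]$. In particular, it meets a committed intruder inside the TSR within time $R/\sqrt{1-\nu^2}$. △

*Proof.* Let $r_D\le r_A$ be the two radii and let $v_\perp$ be the intruder's tangential speed. The defender stays on the segment from the origin to the intruder, with $\dot r_D=\sqrt{1-v_\perp^2}$. Its tangential speed is $(r_D/r_A)v_\perp$, so its total speed is at most 1. Moreover,

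$$
|\dot r_A|\le\sqrt{\nu^2-v_\perp^2}\le\nu\dot r_D .
$$

Hence $|r_A-r_1|\le\nu r_D\le\nu r_A$, which gives the stated interval. For a committed intruder we also have $r_D\le r_A<R$, which bounds the time. ∎

## III. Alarms

In Sections III–V we assume $\rho_A>0$. Set

$$
\rho=\min(\rho_A,r_T),\qquad s=\frac{T}{\lceil 10T/\rho\rceil}\le\frac{\rho}{10},\qquad n=W^5,\qquad \eta=\frac sn .
$$

Let $t_k=ks$ and $\mathbf z_k=\mathbf x_D(t_k)$. *Slot* $k$ is the interval $[t_k,t_{k+1}]$. Since arrivals are periodic, every intruder knows the slot boundaries from its own age. It does not know their indices.

### A. Novel Strokes

If $\mathbf z_k\ne\mathbf 0$, *stroke* $k$ is the defender's path on $[t_k,t_{k+2}]$. Let $Q_k$ be the rotation taking $\mathbf z_k$ to the positive horizontal axis. The *features* of stroke $k$ form the set

$$
F_k=\Big\{\Big(j,\ \big\lfloor Q_k\big(\mathbf x_D(t_k+j\eta)-\mathbf z_k\big)/\eta\big\rfloor\Big):\ j=n,\dots,2n\Big\}.
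$$

They describe the second half of the stroke and do not depend on the observer's frame. There are at most $(n+1)(4n+1)^2$ possible features, which we number in a fixed order.

Fix an integer $M\ge1$ and a length $\delta>0$, to be chosen in Section IV. For strokes $l,k$ and $\lambda>0$, write $l\prec_\lambda k$ if

$$
k-l\text{ is even},\qquad 0<k-l\le\lambda M,\qquad \|\mathbf z_k-\mathbf z_l\|\le\lambda\delta .
$$

The notation $l\preceq_\lambda k$ also allows $l=k$. Note that $l\preceq_\lambda k\preceq_\mu m$ implies $l\preceq_{\lambda+\mu}m$. The parity condition ensures that stroke $l$ has ended when stroke $k$ begins.

**Definition 3 (Novel Stroke).** Stroke $k$ is *novel* if one of its features belongs to no $F_l$ with $l\prec_1k$. Its *label* is the number of the first such feature. △

If $l\prec_1k$ are both novel, their labels differ, because the feature that labels $k$ is not in $F_l$.

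### B. Selecting the Alarms

The defender may produce novel strokes very often, so the intruders cannot attack on all of them. The next lemma selects a sparse subset.

**Lemma 2.** There is an integer $L=O(\log^*W)$, depending only on $W$, with the following property. For all $M$ and $\delta$, there is a rule that declares some novel strokes to be *alarms*, such that for every defender path:

(a) no two alarms satisfy $l\prec_1k$;

(b) every novel stroke $k$ has an alarm $m\preceq_Lk$;

(c) whether $k$ is an alarm is determined by the strokes $l\preceq_Lk$, in a way that is unchanged by rotations and by shifts of the slot index. △

*Proof.* We maintain a set $S$ of strokes with $B$-bit labels $\chi$, such that $\chi(l)\neq\chi(k)$ whenever $l\prec_1k$ in $S$. Initially $S$ consists of the novel strokes and $B=O(\log W)$. Say that an operation has *reach* $\lambda$ if its outcome at $k$ depends only on the data at strokes $l\preceq_\lambda k$. Reaches add under composition, and the initial labeling has reach 1. We use two operations.

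*Thinning at scale $\lambda\le1$.* Perform one round for each bit position and each value $\beta\in\{0,1\}$. In this round, simultaneously delete every $k\in S$ whose bit equals $\beta$ and for which some $l\in S$ with $l\prec_\lambda k$ has bit $1-\beta$.

The witness $l$ survives that round. Following witnesses through the $2B$ rounds, every original member $k$ therefore has a survivor $m\preceq_{2B\lambda}k$. The reach is $2B\lambda$. Two survivors with $l\prec_\lambda k$ would agree in every bit, so no such pair exists.

*Relabeling after thinning at scale $1/B$.* Fix $k\in S$. Divide $[k-M,k)$ into $B$ equal intervals. Divide the square of side $2\delta$ centered at $\mathbf z_k$ into $9B^2$ equal squares, each of diameter less than $\delta/B$. Each interval-square pair contains at most one survivor with the parity of $k$. Hence at most $9B^3$ survivors satisfy $l\prec_1k$.

For each of them, $\chi(k)-\chi(l)$ is nonzero and has fewer than $B$ distinct prime factors. So one of the first $9B^4$ primes divides none of these differences. Let $p$ be the least such prime, and give $k$ the new label

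$$
p^2+(\chi(k)\bmod p).
$$

This number determines both $p$ and the residue. Thus the new labels again differ whenever $l\prec_1k$. The $j$-th prime is at most $j^2$ for $j\ge2$, so $p\le81B^8$ and the new labels fit in $\lceil14+16\log_2B\rceil$ bits. Relabeling has reach 1.

While $B>256$, thin at scale $1/B$ and then relabel. Each such stage has reach 3, and the process stops after $g=O(\log^*W)$ stages. Finally, thin at scale 1, which has reach at most 512. Declare the survivors to be alarms and put $L=513+3g$.

The last thinning gives (a). Concatenating the chains of witnesses gives (b). The total reach is at most $L$, and the operations use only features, index differences and distances. This gives (c). ∎

## IV. Intruder Strategy

Fix any $\sigma\in(0,1]$, which will bound the deviation from radial motion. Set

$$
b=\Big\lceil\frac{\rho}{10\nu s}\Big\rceil,\qquad C_0=b+1+\frac{180R}{\rho},\qquad M=\Big\lfloor\frac{W}{C_0L}\Big\rfloor,
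$$

$$
\delta=\frac{\rho}{10L},\qquad H=LM+2,\qquad a=\frac{\rho}{60H}.
$$

Then $M=\Theta(W/L)$ and $a=\Theta(1/W)$. We take $W$ large enough that $M\ge1$ and $3a\le\nu s$.

**Algorithm 1: Intruder's strategy**

1. *Back off.* During the first $b$ slots, move radially outward to radius $R+\rho/10$.
2. *Creep.* In each following slot, draw $(\Delta r,\Delta\theta)$ independently and uniformly from $[-2a,-a]\times[-\frac{\sigma a}{2R},\frac{\sigma a}{2R}]$. Change the polar coordinates by these amounts, at constant rates.
3. *Test.* Once $H$ slots of creeping have been completed, check at every slot boundary $t_{m+2}$ whether stroke $m$ is an alarm with $\|\mathbf z_m-\mathbf x_A(t_{m+2})\|\le\rho/2$.
4. *Charge.* At the first positive test, stop creeping and move radially to the target at speed $\nu$.

A creeping intruder moves at most $3a$ per slot, and its tangential speed is at most $\sigma$ times its inward speed. Two further facts follow from the choice of $a$:

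- **(F1)** In $H$ slots of creeping, an intruder moves at most $\rho/20$.
- **(F2)** Creeping alone takes at least $3H$ slots to bring it into the TSR.

**Lemma 3.** Algorithm 1 is a committed program of patience $W$. △

*Proof.* The radius decreases after the back-off, so the intruder is committed. Its lifetime is at most $b+1+R/a\le C_0LM\le W$ slots, and $s\le T$.

It remains to show that the intruder can perform the test. Suppose that $\|\mathbf z_m-\mathbf x_A(t_{m+2})\|\le\rho/2$. Every stroke $l\preceq_Lm$ lies within the last $H$ slots. By (F1), throughout such a stroke the distance between the two agents is at most

$$
2s+L\delta+\frac\rho2+\frac\rho{20}<\rho\le\rho_A .
$$

The intruder has therefore seen all these strokes in full, and by Lemma 2(c) it can decide whether $m$ is an alarm. If the distance condition fails, the intruder knows this too: either it saw $\mathbf z_m$, or the absence of a sighting at $t_m$ rules the condition out. ∎

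## V. Performance Limit for Every Defender Strategy

Fix a defender strategy, and draw all creeping increments in advance. Let $\mathbf y_i$ be the path that intruder $i$ would follow if it never charged and were never captured. Let $\mathbf y_i^m$ agree with $\mathbf y_i$ until $t_{m+2}$ and charge from then on. These paths end at the target. They are independent for different $i$ and do not depend on the defender's strategy.

We say that a capture at time $t\in(t_{k+1},t_{k+2}]$ is *made by stroke $k$*. This stroke exists because $\|\mathbf z_k\|\ge r_T-2s>0$. A capture is *exceptional* if the victim has not begun to charge before $t$ and the stroke is not novel.

**Lemma 4.** Each intruder suffers an exceptional capture with probability $O(1/W)$. △

*Proof.* Fix $i$ and $k$. By (F2), we may assume that $\mathbf y_i$ creeps in slots $k$ and $k+1$. Condition on the defender's seed, the entry angles and all increments for slots before $k$. This determines the defender's path up to $t_k$. Every stroke $l\prec_1k$ has ended by then, so it also determines the sets

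$$
P_j=\big\{\mathbf z_k+\eta Q_k^{-1}\mathbf w:\ (j,\mathbf w)\in F_l\text{ for some }l\prec_1k\big\},\qquad n\le j\le2n .
$$

Each $P_j$ has at most $M$ points.

Suppose that stroke $k$ makes an exceptional capture of $i$ at time $t$. Let $t'=t_k+j\eta$ be the last sampling time not after $t$. Since the stroke is not novel, $\mathbf x_D(t')$ is within $\sqrt2\eta$ of $P_j$. The two agents are within $2\eta$ of each other at time $t'$. Hence $\mathbf y_i(t')$ is within $4\eta$ of $P_j$.

For a fixed $j$, condition also on the increment of $i$ in slot $k+1$. Its increment in slot $k$ is still uniform. So the polar coordinates of $\mathbf y_i(t_k+j\eta)$ are uniform on a rectangle of area $\sigma a^2/R$. Outside the target, the planar density of this point is at most $R/(\sigma a^2r_T)$.

Sum over the points of $P_j$, over $j$, and over the at most $W$ relevant values of $k$. The resulting bound is

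$$
W(n+1)M\cdot\frac{16\pi\eta^2R}{\sigma a^2r_T}=O\Big(\frac{W^4}{n}\Big)=O\Big(\frac1W\Big). \qquad ∎
$$

Call an alarm $m$ *near* if $\|\mathbf z_m\|\le2R$. Define its *window* as $I_m=[t_{m+1},\,t_{m+2}+2R/\nu]$. The length of a window does not depend on $W$.

**Lemma 5.** Every non-exceptional capture can be assigned to a near alarm $m$ such that the capture occurs in $I_m$, the victim $i$ is creeping at $t_{m+1}$, and the victim follows $\mathbf y_i^m$ until its capture. △

*Proof.* If the victim is charging, take the alarm that triggered its charge. It is near because $\|\mathbf z_m\|\le R+\rho/10+\rho/2\le2R$, and a charge lasts at most $2R/\nu$.

Otherwise the victim is creeping, and the capture at time $t$ is made by a novel stroke $k$. Lemma 2(b) gives an alarm $m\preceq_Lk$. Suppose that $m\ne k$. Then $t_{m+2}<t\le t_{m+2}+Hs$. By (F2), the victim had crept for at least $H$ slots at time $t_{m+2}$. By (F1),

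$$
\|\mathbf z_m-\mathbf x_A(t_{m+2})\|\le L\delta+2s+\frac{\rho}{20}<\frac\rho2 .
$$

It would then have begun to charge at $t_{m+2}$, a contradiction. Hence $m=k$. This alarm has the required properties, since $\|\mathbf z_k\|\le R+2s$. ∎

We can now state the main result.

**Theorem 1.** Let $r_T,\rho_T,\rho_A,T>0$, $\nu\in(0,1)$ and $\sigma\in(0,1]$ be arbitrary. As $W\to\infty$, Algorithm 1 holds every defender strategy to

$$
J=O\Big(\frac{(\log^*W)^3}{W}\Big)\ \text{ if }h>0,
\qquad
J=O\Big(\frac{(\log^*W)^3}{\sqrt W}\Big)\ \text{ if }h=0. \qquad △
$$

*Proof.* Cover the disc of radius $2R$ by $O(L^2)$ squares of diameter $\delta$. By Lemma 2(a), among any $M$ consecutive indices, each square contains $\mathbf z_m$ for at most one alarm $m$ of each parity. The number $A(t)$ of near alarms with $t_m\le t$ therefore satisfies

$$
A(t)=O\big(L^2(1+t/M)\big)=O\big(L^2+tL^3/W\big). \tag{3}
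$$

By Lemma 4, exceptional captures contribute $O(1/W)$ to $J$. Let $Y_m$ be the number of captures assigned to $m$ by Lemma 5, with $Y_m=0$ if $m$ is not a near alarm.

If $h>0$, then $Y_m\le1+|I_m|/h$. Together with (3), this gives $J=O(L^3/W)$.

If $h=0$, Lemma 6 below gives $\mathbb E[e^{Y_m}]\le e^{C\sqrt W}$. Put $y=(C+1)\sqrt W$. Since $x_+\le e^x$, we have $\mathbb E[(Y_m-y)_+]\le e^{-\sqrt W}$. Hence

$$
\mathbb E\Big[\sum_{m\le t/s}Y_m\Big]\le y\,\mathbb E[A(t)]+(1+t/s)e^{-\sqrt W}.
$$

By (3), $J=O(L^3/\sqrt W)$. ∎

**Remark 1.** Inside the TSR, the intruders of Algorithm 1 always move inward, within an arbitrarily small angle of the radial direction. They never flee. Their sensors serve only to choose the moment of the charge. △

It remains to bound the captures in one window. We use a standard tube-counting argument; compare [17].

**Lemma 6.** There is a constant $C$ such that $\mathbb E[e^{Y_m}]\le e^{C\sqrt W}$ for all $m$. △

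*Proof.* Put $\varepsilon=W^{-1/2}$, and consider only intruders that have finished backing off by $t_{m+1}$. We claim that for every $t\in I_m$ and every point $\mathbf x$,

$$
\sum_i\mathbb P\big(\|\mathbf y_i^m(t)-\mathbf x\|\le3\varepsilon\big)\le\frac{3\varepsilon}{r_T}\Big(1+\frac{6\varepsilon}{a}\Big)=O(1), \tag{4}
$$

where paths that have ended are not counted.

The event in (4) confines the radius of $\mathbf y_i$ at time $\min(t,t_{m+2})$ to a fixed interval of length $6\varepsilon$. All the paths $\mathbf y_i$ have the same law as functions of age. So the expected number of $i$ meeting this radial condition equals the expected number of ages, in a progression with difference $T$, at which a single creeping path meets it. That number is at most $1+6\varepsilon/a$, because the radius drops by at least $a$ per period. The polar angle is uniform and independent of the radius, so (1) gives (4).

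Now sample the defender's path on $I_m$ at spacing $\varepsilon$, starting at $t_{m+1}$. Round each sample to the nearest point of $\varepsilon\mathbb Z^2$. There are $O(\sqrt W)$ samples. If $m$ is a near alarm, the first rounded point has $O(W)$ possible values, and each later one has at most 25 given its predecessor. Thus the rounded sequence belongs to a deterministic family $\Pi$ of size $e^{O(\sqrt W)}$.

For $\pi\in\Pi$, let $Z_\pi$ count the $i$ for which $\mathbf y_i^m$ is within $3\varepsilon$ of the corresponding point of $\pi$ at some sampling time. Considering the last sample before each capture shows that $Y_m\le\max_\pi Z_\pi$. Each $Z_\pi$ is a sum of independent indicators, and its mean is $O(\sqrt W)$ by (4). Therefore

$$
\mathbb E[e^{Y_m}]\le\sum_{\pi\in\Pi}e^{(e-1)\mathbb E[Z_\pi]}=e^{O(\sqrt W)}. \qquad ∎
$$

## VI. Defender Strategy and Its Performance Guarantee

### A. Sentry Strategy

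Assume (2) and put $\tau=2R/\sqrt{1-\nu^2}+h$. The *crossing time* $c_i$ of intruder $i$ is the first time it reaches radius $r_1$.

**Algorithm 2: Defender's strategy**

1. Wait at the origin until a crossing time occurs, breaking ties by order of arrival.
2. Capture the intruder that has just crossed, using Lemma 1. Ignore all others.
3. Return radially to the origin at speed 1.
4. Resume Step 1 exactly $\tau$ after that crossing time.

We call Steps 2–4 a *sortie*. Each sortie occupies a half-open interval of length $\tau$ and, against a committed program, yields one capture. Every crossing time lies in some sortie.

**Theorem 2.** Assume (2). Against every committed program of patience $W$, Algorithm 2 achieves both

$$
J\ge\frac1{W+1+\tau/T} \tag{5}
$$

and

$$
J\ge\frac{T}{T+\tau}\Big(1-\frac1e-p_W\Big),\qquad p_W=\frac{10(2W+\tau/T)\rho_A}{(1-\nu)r_T}. \tag{6}
$$

If the program is also blind, (6) holds with $p_W$ replaced by 0. △

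*Proof.* Since $c_i\in[iT,(i+W)T]$, a sortie contains at most $W+1+\tau/T$ crossing times. This proves (5).

For (6), let $\mathbf v_i$ be the path that intruder $i$ would follow with no sightings, and let $\hat c_i$ be its crossing time on that path. Then $\hat c_i=iT+D_i$, where the $D_i\in[0,WT]$ are independent and identically distributed. For a blind program $c_i=\hat c_i$. We first show that in general

$$
\mathbb P(c_i\ne\hat c_i)\le p_W. \tag{7}
$$

We may assume $\rho_A<r_T$, since otherwise $p_W>1$. Let $\tilde{\mathbf x}_D$ be the defender's path in the game with intruder $i$ deleted. It coincides with the true path until $c_i$, and it is independent of $\theta_i$ and of the seed of $i$. If $c_i\ne\hat c_i$, then $\mathbf v_i$ comes within $\rho_A$ of $\tilde{\mathbf x}_D$ during $[iT,\hat c_i]$. This can happen only on the outward or return leg of a sortie.

A sortie that meets $[iT,\hat c_i]$ is started by another intruder, which arrived in $(iT-\tau-WT,\ iT+WT]$. There are thus at most $2W+\tau/T$ such sorties.

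Condition on $\tilde{\mathbf x}_D$ and on the seed of $i$. The function $\bar r=\min(\|\mathbf v_i\|,R)$ is then fixed. It is $\nu$-Lipschitz, and it is nonincreasing by commitment. Since $\|\tilde{\mathbf x}_D\|<R$, a sighting requires $\big|\|\tilde{\mathbf x}_D\|-\bar r\big|\le\rho_A$.

On each leg, $\|\tilde{\mathbf x}_D\|-\bar r$ is monotone with rate at least $1-\nu$. So a sighting on that leg is confined to a fixed time interval of length at most $2\rho_A/(1-\nu)$. It requires the two agents to be within $5\rho_A/(1-\nu)$ at the start of that interval. By (1), this has probability at most $5\rho_A/((1-\nu)r_T)$. Summing over the legs proves (7).

Next, fix $u\in[0,T)$ and an integer $K>W$. Consider the cells $[u+jT,\,u+(j+1)T)$ for $W\le j<K$. For any one cell, its translates by $-iT$, $i\ge0$, are disjoint and cover $[0,WT]$. Hence

$$
\sum_i\mathbb P(\hat c_i\in\text{cell})=1 .
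$$

By independence, the cell contains some $\hat c_i$ with probability at least $1-1/e$. Only intruders $i\le K$ are involved. By (7), the expected number of cells containing a true crossing time is therefore at least

$$
(K-W)(1-1/e)-(K+1)p_W .
$$

Each of these cells meets a sortie that starts before $(K+1)T$. Averaged over $u$, a sortie meets at most $1+\tau/T$ cells. Dividing by $K(1+\tau/T)$ and letting $K\to\infty$ gives (6). ∎

Theorems 1 and 2 determine the value up to an iterated-logarithm factor.

**Corollary 1.** If (2) holds, $\rho_A>0$ and $h>0$, then there are constants $c,C>0$ such that, for all large $W$,

$$
\frac cW\le V(W)\le\frac{C(\log^*W)^3}{W}. \qquad △
$$

**Remark 2.** If $R>r_T(1+\nu)/(1-\nu)$, we can choose $r_1<(1-\nu)R$. Lemma 1 then keeps every pursued intruder inside the TSR. In this case (5), the bound for blind programs, and Corollary 1 hold without the commitment restriction. △

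### B. Sharpness of the Constant for Blind Intruders

Blind intruders can also exploit periodicity. Random delays by whole periods make their attacks coincide, as packets do in slotted ALOHA [18], however long the period is.

**Theorem 3.** For every $\varepsilon>0$ there is $\zeta_0>0$ with the following property. If $\nu r_T<\rho_T\le(1+\zeta_0)\nu r_T$, then for every $T>0$ and $h\ge0$, some blind committed program of finite patience holds every defender to $J\le1-1/e+\varepsilon$. △

*Proof.* Scale so that $r_T=1$, and write $\rho_T/\nu=1+\zeta$ with $0<\zeta\le\zeta_0\le1$. Each intruder rests at its arrival point, which is outside the open TSR. At ages $0,T,\dots,(K-1)T$ it tosses a coin with success probability $q$, and it charges radially at speed $\nu$ at the first success. If all tosses fail, it charges at age $KT$. We count this last fraction $(1-q)^K$ as captured.

Fix a time $jT$, and call the intruders whose toss succeeds then the *salvo*. Let $\mu$ put mass $q$ at the angle of each intruder about to toss. Divide the circle into $G$ equal arcs $A_1,\dots,A_G$, and put

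$$
X=\sum_g\big(\mu(A_g)-1/G\big)_+ .
$$

Each $\mu(A_g)$ is a sum of independent terms, with mean at most $1/G$ and variance at most $q/G$. Hence $\mathbb E[X]\le\sqrt{qG}$.

Condition on everything before the tosses. This fixes $\mu$ and the defender's position $\mathbf z$. We claim that the conditional expected number of captures from the salvo is at most

$$
f(X)=1-(1-q)^{(1+X)/q}+3/G+2X .
$$

*Case $\|\mathbf z\|\ge\sqrt\zeta$.* If the defender can capture a salvo member at angle $\theta$, then, being faster, it can also reach $\hat{\mathbf u}(\theta)$ within time $1+\zeta$. So $\|\mathbf z-\hat{\mathbf u}(\theta)\|\le1+\zeta$. The angle $\phi$ between $\mathbf z$ and $\hat{\mathbf u}(\theta)$ then satisfies $\cos\phi\ge-\frac32\sqrt\zeta$. For small $\zeta_0$, this confines $\theta$ to an arc covering at most $3/5$ of the circle. The $\mu$-mass of that arc is at most $3/5+2/G+X$. This is at most $f(X)$, because $1-(1-q)^{1/q}\ge1-1/e>3/5$.

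*Case $\|\mathbf z\|<\sqrt\zeta$.* All captures from the salvo occur between $1-\sqrt\zeta$ and $1+\zeta$ after its launch. The capture points thus lie within $2\sqrt\zeta$ of each other, at radius greater than 1. For small $\zeta_0$, any two of their angles lie in the same or adjacent arcs.

The number of captures is therefore at most the indicator that the salvo is nonempty, plus the number of members that have another member in the same or an adjacent arc. The total mass of $\mu$ is at most $1+X$, so the first term has mean at most $1-(1-q)^{(1+X)/q}$. The second has mean at most $(1+X)\min(1,3/G+X)\le3/G+2X$. This proves the claim.

Since $f$ is increasing and concave, we obtain

$$
J\le f\big(\sqrt{qG}\big)+(1-q)^K .
$$

Choose $G$ large, then $q$ small, then $K$ large, so that the right side is at most $1-1/e+\varepsilon$. Finally, choose $\zeta_0$ small enough for both cases. ∎

## VII. Conclusions

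When periodically arriving intruders may take their time, forbidding communication does not protect the target. Any positive sensing range lets them synchronize on the defender's motion and drive the capture fraction to zero as their patience $W$ grows. For committed intruders under (2), with a positive time between captures, the optimal fraction is $1/W$ up to a factor of order $(\log^*W)^3$. Against blind committed intruders, the defender keeps a constant fraction for every $W$.

We do not know whether the iterated-logarithm factor is necessary. For $h=0$, our bounds leave the exponent of $1/W$ between $1/2$ and $1$. The construction also relies on exact sightings, exact periodicity and point capture, and the effect of noise or of a fixed capture radius remains open.
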